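# SIGNAL PROCESSING ON GRAPHS: A SHORT PROOF OF THE PREDICTION GUARANTEE FOR GRAPH STRUCTURE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given of the bound of Mei and Moura on the excess prediction risk of their two-step estimator for restricted causal graph processes. One inequality between empirical and true risk is derived from a Gaussian tail bound and a sampling argument. Both steps of the estimator are then analyzed deterministically from this inequality. The constants are explicit, and a single regularization parameter serves every confidence level.

***Index Terms*—** Graph Signal Processing, Sparse Estimation, Time Series, Prediction Risk, Maurey's Empirical Method

## 1. INTRODUCTION

When the network behind a collection of time series is unknown, it can be learned from the series and then used for prediction. Mei and Moura [1] do this in two convex steps. A Lasso estimates the adjacency matrix, and a constrained least-squares fit estimates the graph filter coefficients. Their main theorem bounds the excess risk of the resulting predictor.

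In this paper, we prove that theorem from first principles. We show that the empirical and true excess risks are comparable, up to an $\ell_1$ correction, for all autoregressive coefficient errors whose rows are not too large. Since the comparison is uniform, it covers both steps, even though the second reuses the data of the first.

We discuss earlier arguments in section 2 and recall the estimator in section 3. Section 4 contains the theorem and its entire proof. Section 5, which the proof does not use, gives two examples concerning the constants. We conclude in section 6.

## 2. RELATION TO PRIOR WORK

### 2.1. Earlier Analyses

The proof in [1] is sketched, with its lemmas omitted. It handles the first step by the Lasso theory of Basu and Michailidis [2] and the second by further concentration results. The theory in [2] itself requires spectral density estimates, a restricted eigenvalue condition obtained by discretization, and a separate deviation bound. The journal paper [3] proves a related guarantee for the unrestricted model in three appendices. It bounds the error in the adjacency matrix and then, under an added identifiability assumption, the error in the filter coefficients.

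Our proof uses none of these results. It needs no spectral densities, covering nets, or cone condition, and it never bounds the error in the filter coefficients.

### 2.2. Sources of the Technique

The individual devices are known. The sampling argument is Maurey's [4]. Its use for passing from sparse to general vectors in a quadratic form is close to Oliveira's transfer principle [5]. Two-sided comparison of empirical and true excess risk is the isomorphic method, applied to the Lasso in [6]. Localization by convexity appears in [7], and our treatment of the penalty is the usual one [8]. That Lasso tuning need not depend on the confidence level was shown for independent noise in [9]. Our contribution is to combine these devices, row by row, into one inequality that yields the whole theorem.

## 3. ESTIMATING THE GRAPH STRUCTURE

For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of the absolute values of the entries.

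### 3.1. Model

A restricted causal graph process of order $M$ on $N$ nodes satisfies

$$\mathbf x[k]=\mathbf P(\mathbf A,\mathbf c)\mathbf X_{k-1}+\mathbf w[k]\in\mathbb R^N. \tag{1}$$

Here $\mathbf X_{k-1}$ stacks $\mathbf x[k-1],\dots,\mathbf x[k-M]$, and $\mathbf P(\mathbf A,\mathbf c)=(\mathbf P_1,\dots,\mathbf P_M)$ has blocks

$$\mathbf P_1=\mathbf A,\qquad \mathbf P_i=c_{i0}\mathbf I+c_{i1}\mathbf A\quad(2\le i\le M).$$

This is the reduced parameterization of [1]. The vector $\mathbf c$ holds the free coefficients, and $\mathbf A$ is not a multiple of $\mathbf I$, so $N\ge2$ and $\mathbf A\neq\mathbf 0$. We write $\mathbf P$ for the true coefficient matrix.

### 3.2. Algorithm

Sums over $k$ run over the $K=T-M$ indices $M,\dots,T-1$. The estimate $(\widetilde{\mathbf A},\widetilde{\mathbf c})$ is given by any choice of minimizers

$$\widehat{\mathbf R}\in\operatorname*{argmin}_{\mathbf R=(\mathbf R_1,\dots,\mathbf R_M)}\sum_k\|\mathbf x[k]-\mathbf R\mathbf X_{k-1}\|_2^2+\lambda\|\mathbf R\|_1,\qquad\widetilde{\mathbf A}=\widehat{\mathbf R}_1, \tag{2}$$

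$$\widetilde{\mathbf c}\in\operatorname*{argmin}_{\|\mathbf c'\|_1\le\rho}\sum_k\|\mathbf x[k]-\mathbf P(\widetilde{\mathbf A},\mathbf c')\mathbf X_{k-1}\|_2^2. \tag{3}$$

## 4. PERFORMANCE GUARANTEES

With expectations over an independent copy of the process, the quantity to be bounded is

$$\epsilon^{(1)}=\tfrac1N\mathbb E\|\mathbf x[k]-\mathbf P(\widetilde{\mathbf A},\widetilde{\mathbf c})\mathbf X_{k-1}\|_2^2-\tfrac1N\mathbb E\|\mathbf w[k]\|_2^2.$$

### 4.1. Assumptions

We keep the numbering of [1].

**(A1)** The data follow (1).

**(A2)** The $\mathbf w[k]$ are independent $\mathcal N(\mathbf 0,\Sigma_{\mathbf w})$ vectors, and the eigenvalues of $\Sigma_{\mathbf w}$ lie in $[\sigma_\ell,\sigma_u]$, with $\sigma_\ell>0$.

**(A3)** The process is stationary, with $\Sigma_0=\mathbb E[\mathbf x[k]\mathbf x[k]^\top]$.

**(A4)** $G=\sum_{i\in\mathbb Z}\|\mathbb E[\mathbf x[k]\mathbf x[k-i]^\top]\|$ is finite.

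**(A5)** $\mathbf A$ has at most $s_N$ nonzero entries, $\|\mathbf A\|\le L$, $\|\mathbf c\|_1\le\rho$, and $Q=(1+L)(1+\rho)\le2$.

**(A6)** $K\ge C\omega^2s_N\log(MN)$, where $\omega=\dfrac{\sigma_uQ^2}{\sigma_\ell(2-Q)^2}$. In particular, $Q<2$.

In [1], the bounds in (A2) are written $\sigma_\ell\le\|\Sigma_{\mathbf w}\|\le\sigma_u$. We use the precise form that the same authors give in [3]. Their bound on $\|\mathbf A\|_1$ is not needed.

Neither $\lambda$ nor the function $g$ in the theorem is specified in [1]. We take

$$\lambda=g(Q)\,\sigma_u\sqrt{K\log(MN)},\qquad\text{with any }g(Q)\ge52/(2-Q)^2. \tag{4}$$

### 4.2. Theoretical Performance

**Theorem 1 (Mei and Moura).** *Assume (A1)–(A6) and (4), with*

$$C=10^8M^2,\qquad d_1=10^6M\omega/\sigma_\ell,\qquad d_3=10^{-10}/M.$$

*For each $0\le\beta\le1$, with probability at least $1-\exp(-\frac3{64}(NT)^\beta)-\exp(-d_3K/\omega^2)$,*

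$$\epsilon^{(1)}\le d_1(g(Q)\sigma_u)^2\,\frac{\log M+\log N}{NK}\,\frac{2s_NQ^2}{\sigma_\ell}\operatorname{tr}(\Sigma_0)+\frac{2GQ^2T}{K(NT)^{(1-\beta)/2}}. \tag{5}$$

*If $s_N\ge\min\{N,\omega\}$, the factor $\omega$ can be dropped from $d_1$.*

The bound (5) is that of [1]. The failure probability is smaller than the one allowed there, which is $\frac2e(\frac{2e}{NT})^{NT/2}+2\exp(-\frac3{64}(NT)^\beta)+d_2\exp(-d_3K/\omega^2)$, already for $d_2=1$. The constants, left unspecified in [1], do not depend on $N$, $T$, $s_N$, or $\beta$. Section 5 shows that some dependence on $M$ and on the noise level is unavoidable.

### 4.3. Second Moments

Let $\Gamma=\mathbb E[\mathbf X_{k-1}\mathbf X_{k-1}^\top]$. For an $N\times MN$ matrix $\mathbf B=(\mathbf B_1,\dots,\mathbf B_M)$, let $\|\mathbf B\|_\Gamma^2=\operatorname{tr}(\mathbf B\Gamma\mathbf B^\top)$. Put

$$\nu=\|\Sigma_0\|Q^2/\sigma_\ell,\qquad\gamma=GQ^2/\sigma_\ell.$$

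**Lemma 1.** *The signals and noise are centered and jointly Gaussian, and $\mathbf w[k]$ is independent of earlier signals. Any stack of consecutive signals has covariance of norm at most $G$. Moreover, $1\le\nu\le\gamma\le\omega$ and*

$$(\sigma_\ell/Q^2)\|\mathbf B\|_F^2\le\|\mathbf B\|_\Gamma^2\le G\|\mathbf B\|_F^2. \tag{6}$$

*Proof.* We have $\sum_i\|\mathbf P_i\|\le L+\rho(1+L)=Q-1<1$. Solving (1) by a Neumann series gives $\mathbf x[k]=\sum_{j\ge0}\Psi_j\mathbf w[k-j]$ with $\sum_j\|\Psi_j\|\le1/(2-Q)$. This proves the first claim and shows that $G\le\sigma_u/(2-Q)^2$. Together with $\sigma_\ell\le\|\Sigma_0\|\le G$, this gives $1\le\nu\le\gamma\le\omega$.

The covariance of a stack is the sum of its block diagonals, whose norms add up to at most $G$. This also gives the upper bound in (6).

Finally, (1) shows that $\mathbf H\mathbf X_{k-1}$ is the stack of $\mathbf w[k-1],\dots,\mathbf w[k-M]$ plus a function of the signals before time $k-M$. Here $\mathbf H$ is block triangular, with $\mathbf I$ on the diagonal and $-\mathbf P_i$ on the $i$th superdiagonal. By independence, $\mathbf H\Gamma\mathbf H^\top\succeq\sigma_\ell\mathbf I$. Since $\mathbf H$ is invertible and $\|\mathbf H\|\le Q$, the lower bound follows. □

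### 4.4. Comparing Empirical and True Risk

Dividing the signals by $\sqrt G$ divides $G,\sigma_\ell,\sigma_u,\lambda$, and $\epsilon^{(1)}$ by $G$, and leaves the estimate unchanged. We therefore **assume $G=1$** until we reach the scale-invariant bound (14). Put

$$h=\log(2MN^2)\le3\log(MN),\qquad\mu=\lambda/K\ge30\sqrt{h/K}.$$

The last inequality follows from (4) and $1=G\le\sigma_u/(2-Q)^2$.

The predictor $\mathbf P+\mathbf B$ has true excess risk $\|\mathbf B\|_\Gamma^2$ and empirical excess risk

$$\mathcal E(\mathbf B)=\frac1K\sum_k\Big(\|\mathbf w[k]-\mathbf B\mathbf X_{k-1}\|_2^2-\|\mathbf w[k]\|_2^2\Big).$$

**Lemma 2.** *Let $m\ge1$ be an integer, $\tau=\sqrt{mh/K}$, and $r=\sqrt{m/(M\gamma)}$. Suppose $\tau\sqrt{M\gamma}\le1/100$. With probability at least $1-e^{-mh}$, every $\mathbf B$ whose rows have $\ell_1$ norm at most $r$ satisfies*

$$\big|\mathcal E(\mathbf B)-\|\mathbf B\|_\Gamma^2\big|\le\tfrac12\|\mathbf B\|_\Gamma^2+\tfrac\mu2\|\mathbf B\|_1+100\tau^2. \tag{7}$$

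*Proof.* Write $\mathcal E(\mathbf B)-\|\mathbf B\|_\Gamma^2=D(\mathbf B,\mathbf B)-2Z(\mathbf B)$, using the centered forms

$$Z(\mathbf B)=\frac1K\sum_k\langle\mathbf w[k],\mathbf B\mathbf X_{k-1}\rangle,$$

$$D(\mathbf B,\mathbf B')=\frac1K\sum_k\langle\mathbf B'\mathbf X_{k-1},\mathbf B\mathbf X_{k-1}\rangle-\operatorname{tr}(\mathbf B'\Gamma\mathbf B^\top).$$

*A finite set.* For a standard Gaussian vector $\xi$ and a square matrix $\mathbf W$, we use the classical bound

$$\Pr\big(|\xi^\top\mathbf W\xi-\operatorname{tr}\mathbf W|>2\|\mathbf W\|_F\sqrt t+2\|\mathbf W\|t\big)\le2e^{-t}. \tag{8}$$

To verify it, symmetrize and diagonalize $\mathbf W$, use $\log\mathbb Ee^{a(\xi_1^2-1)}\le a^2/(1-2|a|)$ for $|a|<1/2$, and apply Chernoff's bound with parameter $\sqrt t/(\|\mathbf W\|_F+2\|\mathbf W\|\sqrt t)$, as in [10].

By Lemma 1, we can write $(\mathbf w[k])_k=\mathbf F_{\mathbf w}\xi$ and $(\mathbf B\mathbf X_{k-1})_k=\mathbf F_{\mathbf B}\xi$ for a single $\xi$, where

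$$\|\mathbf F_{\mathbf w}\|\le1,\qquad\|\mathbf F_{\mathbf B}\|_F=\sqrt K\|\mathbf B\|_\Gamma,\qquad\|\mathbf F_{\mathbf B}\|\le\sum_i\|\mathbf B_i\|\le\sqrt{M\gamma}\,\|\mathbf B\|_\Gamma.$$

Apply (8) with $t=4mh$ and $\mathbf W=\mathbf F^\top\mathbf F_{\mathbf B}/K$, where $\mathbf F$ is $\mathbf F_{\mathbf w}$ or $\mathbf F_{\mathbf B'}$. The threshold in (8) is at most

$$(4\tau+8\tau^2\sqrt{M\gamma})\|\mathbf F\|\|\mathbf B\|_\Gamma\le5\tau\|\mathbf F\|\|\mathbf B\|_\Gamma.$$

So, for fixed $\mathbf B$ and $\mathbf B'$, each of the inequalities

$$|Z(\mathbf B)|\le5\tau\|\mathbf B\|_\Gamma,\qquad|D(\mathbf B,\mathbf B')|\le5\tau\sqrt{M\gamma}\,\|\mathbf B\|_\Gamma\|\mathbf B'\|_\Gamma \tag{9}$$

fails with probability at most $2e^{-4mh}$.

Call a matrix an *atom* if one entry is $\pm1$ and the rest are zero. There are $e^h\ge8$ atoms. By a union bound, (9) holds for all $\mathbf B,\mathbf B'$ that are sums of $m$ atoms, and hence for their multiples, except with probability $4e^{-2mh}\le e^{-mh}$. Fix data for which this holds.

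*Sampling.* Given $\mathbf B\ne\mathbf 0$, draw $m$ independent atoms, choosing position $(n,j)$ with probability $|B_{nj}|/\|\mathbf B\|_1$ and giving it the sign of $B_{nj}$. Let $\mathbf Y$ be their average times $\|\mathbf B\|_1$. Atoms have $\Gamma$-norm at most $1$, so, averaging over the draws,

$$\mathbb E\mathbf Y=\mathbf B,\qquad\mathbb E\|\mathbf Y\|_\Gamma^2\le\|\mathbf B\|_\Gamma^2+\|\mathbf B\|_1^2/m.$$

If $\mathbf Y'$ is an independent copy, then $Z(\mathbf B)=\mathbb EZ(\mathbf Y)$ and $D(\mathbf B,\mathbf B)=\mathbb ED(\mathbf Y,\mathbf Y')$. Thus (9) and Jensen's inequality give, for every $\mathbf B$,

$$|Z(\mathbf B)|\le5\tau\|\mathbf B\|_\Gamma+5\sqrt{h/K}\,\|\mathbf B\|_1,$$

$$|D(\mathbf B,\mathbf B)|\le5\tau\sqrt{M\gamma}\,\big(\|\mathbf B\|_\Gamma^2+\|\mathbf B\|_1^2/m\big).$$

*Summing over rows.* Let $\mathbf B^{(n)}$ be $\mathbf B$ with all rows but the $n$th set to zero. Both $D(\mathbf B,\mathbf B)$ and $\|\mathbf B\|_\Gamma^2$ are additive over rows. Apply the last inequality to each $\mathbf B^{(n)}$ and use $\sum_n\|\mathbf B^{(n)}\|_1^2\le r\|\mathbf B\|_1$ to get

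$$|D(\mathbf B,\mathbf B)|\le\tfrac14\|\mathbf B\|_\Gamma^2+5\sqrt{h/K}\,\|\mathbf B\|_1.$$

Adding $2|Z(\mathbf B)|$ proves (7), because $10\tau\|\mathbf B\|_\Gamma\le\frac14\|\mathbf B\|_\Gamma^2+100\tau^2$ and $15\sqrt{h/K}\le\mu/2$. □

### 4.5. Proof of Theorem 1

Write $s=s_N$, and choose

$$u=\min\{\tfrac3{64}(NT)^\beta,\ d_3K/\omega^2\},\qquad m=\lceil900M\gamma s+u/h\rceil.$$

Then $u\le mh\le901M\gamma sh+u$. By (A6) and the values of $C$ and $d_3$, we have $10^4M\gamma mh\le K$, so Lemma 2 applies. Its event has probability at least $1-e^{-u}$, as required, and we work on it from now on. Our choices also give

$$\sqrt s\le r/30,\qquad100\tau^2=100\tau\sqrt{M\gamma}\cdot r\sqrt{h/K}\le\mu r/30. \tag{10}$$

Let $\mathcal S$ consist of the diagonal and the support of $\mathbf A$ in each of the $M$ blocks, so $|\mathcal S|\le M(s+N)$. If $\|\mathbf c'\|_1\le\rho$, then $\mathbf P(\mathbf A,\mathbf c')$ is supported on $\mathcal S$, and its rows have $\ell_1$ norm at most $(1+\rho)L\sqrt s+\rho\le\sqrt s$. Define

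$$\delta^2=M(s+N)\gamma\mu^2+100\tau^2.$$

By the Cauchy–Schwarz inequality and (6), the restriction of any $\mathbf B$ to $\mathcal S$ satisfies

$$\mu\|\mathbf B_{\mathcal S}\|_1\le\delta\|\mathbf B\|_\Gamma. \tag{11}$$

*Step 1: the rows of $\Delta=\widehat{\mathbf R}-\mathbf P$ have $\ell_1$ norm at most $r/4$.* By (2), $\Delta$ minimizes

$$\Phi(\mathbf B)=\mathcal E(\mathbf B)+\mu(\|\mathbf P+\mathbf B\|_1-\|\mathbf P\|_1).$$

This function is convex, additive over rows, and zero at $\mathbf 0$. Hence $\Phi(t\Delta^{(n)})\le0$ for all $n$ and $0\le t\le1$. If $\|\Delta^{(n)}\|_1>r/4$, some such $\mathbf B=t\Delta^{(n)}$ has $\|\mathbf B\|_1=r/4$. Then (7) and (10) give the contradiction

$$\Phi(\mathbf B)\ge-\tfrac\mu2\|\mathbf B\|_1-100\tau^2+\mu(\|\mathbf B\|_1-2\sqrt s)\ge\mu r\big(\tfrac18-\tfrac1{30}-\tfrac1{15}\big)>0.$$

*Step 2: the Lasso.* Since $\Phi(\Delta)\le0$ and $\mathbf P$ is supported on $\mathcal S$, we have $\mathcal E(\Delta)\le2\mu\|\Delta_{\mathcal S}\|_1-\mu\|\Delta\|_1$. By Step 1, (7) applies to $\Delta$. With (11), it gives

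$$\tfrac12\|\Delta\|_\Gamma^2+\tfrac\mu2\|\Delta\|_1\le2\delta\|\Delta\|_\Gamma+\delta^2\le\tfrac14\|\Delta\|_\Gamma^2+5\delta^2.$$

Therefore

$$\|\Delta\|_\Gamma^2\le20\delta^2,\qquad\mu\|\Delta\|_1\le10\delta^2. \tag{12}$$

*Step 3: the filter fit.* Consider

$$\mathbf U=\mathbf P(\widetilde{\mathbf A},\mathbf c)-\mathbf P=(\Delta_1,c_{21}\Delta_1,\dots,c_{M1}\Delta_1),$$

$$\mathbf V=\mathbf P(\widetilde{\mathbf A},\widetilde{\mathbf c})-\mathbf P=(\Delta_1,\widetilde c_{21}\Delta_1,\dots,\widetilde c_{M1}\Delta_1)+[\mathbf P(\mathbf A,\widetilde{\mathbf c})-\mathbf P].$$

As $\rho<1$, the rows of both matrices have $\ell_1$ norm at most $r/2+2\sqrt s\le r$, so (7) applies to both. The bracketed term is supported on $\mathcal S$, so (11) and (12) give

$$\mu\|\mathbf U\|_1\le20\delta^2,\qquad\mu\|\mathbf V\|_1\le20\delta^2+\delta\|\mathbf V\|_\Gamma.$$

The triangle inequality over the $M$ lags, followed by (6) and (12), gives

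$$\|\mathbf U\|_\Gamma^2\le(1+\rho)^2\|\Sigma_0\|\|\Delta_1\|_F^2\le80\nu\delta^2.$$

The true $\mathbf c$ is feasible in (3), so $\mathcal E(\mathbf V)\le\mathcal E(\mathbf U)$. Applying (7) to each side yields

$$\tfrac12\|\mathbf V\|_\Gamma^2\le\tfrac32\|\mathbf U\|_\Gamma^2+\tfrac\mu2(\|\mathbf U\|_1+\|\mathbf V\|_1)+2\delta^2\le142\nu\delta^2+\tfrac12\delta\|\mathbf V\|_\Gamma.$$

Since $\frac12\delta\|\mathbf V\|_\Gamma\le\frac14\|\mathbf V\|_\Gamma^2+\frac14\delta^2$, we conclude that

$$N\epsilon^{(1)}=\|\mathbf V\|_\Gamma^2\le570\nu\delta^2. \tag{13}$$

*Step 4: substitution.* The upper bound on $mh$ and $h/K\le\mu^2/900$ give $\delta^2\le102\,(M(s+N)\gamma\mu^2+u/K)$. In the original units, (13) thus implies

$$\epsilon^{(1)}\le\frac{6\cdot10^4\,\nu}{NK}\Big(M(s+N)\frac{Q^2(g(Q)\sigma_u)^2}{\sigma_\ell}\log(MN)+Gu\Big). \tag{14}$$

For the first term, $\nu\le\min\{\omega,4\operatorname{tr}(\Sigma_0)/\sigma_\ell\}$ and $N\le\operatorname{tr}(\Sigma_0)/\sigma_\ell$ give

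$$\nu(s+N)\le\big(4s+\min\{\omega,4N\}\big)\operatorname{tr}(\Sigma_0)/\sigma_\ell.$$

The factor in parentheses is at most $5\omega s$, and at most $8s$ if $s\ge\min\{N,\omega\}$. So the first term of (14) is at most that of (5).

For the second term, the definition of $u$ gives $\nu u\le\omega\sqrt u\cdot\sqrt u\le\sqrt{d_3K}\,(NT)^{\beta/2}$. Hence

$$\frac{6\cdot10^4\,\nu Gu}{NK}\le\frac{G(NT)^{\beta/2}}{\sqrt{NK}}\le\frac{GT}{K(NT)^{(1-\beta)/2}}.$$

This proves (5). □

*Remark.* The value of $C$ is inessential. If (A6) holds only with a smaller constant, replace (4) by a penalty large enough to force $\widehat{\mathbf R}=\mathbf 0$. The triangle inequality then gives $N\epsilon^{(1)}\le(\rho+Q-1)^2\operatorname{tr}(\Sigma_0)\le4\operatorname{tr}(\Sigma_0)$. In this range of $K$, the first term of (5) exceeds $13\operatorname{tr}(\Sigma_0)/(MN)$, so (5) holds surely with $Md_1$ in place of $d_1$.

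## 5. EXAMPLES

We show that no estimator satisfies the statement in [1] with constants that are all independent of $M$, or all independent of the noise level. Take $\Sigma_{\mathbf w}=\sigma\mathbf I$, $\sigma_\ell=\sigma_u=\sigma$, $L=\rho=1/4$, and $(NT)^\beta=64$. With fixed constants, the failure probability allowed in [1] tends to $2e^{-3}<1/2$ as $K\to\infty$.

The covariance of the data has determinant at least $\sigma^{NT}$ and trace $T(N\sigma+\|\mathbf P\|_\Gamma^2)$. The Kullback–Leibler divergence of their law from $\mathcal N(\mathbf 0,\sigma\mathbf I)$ is therefore at most $T\|\mathbf P\|_\Gamma^2/(2\sigma)\le3T\|\mathbf P\|_F^2$.

By Fano's inequality [11], if $J\ge16$ laws have divergence at most $\frac14\log J$ from a common law, every test among them errs with probability at least $1/2$ under one of them. Suppose, then, that $J\ge16$ models satisfy $\|\mathbf P\|_F^2\le(\log J)/(12T)$ and are $\eta$-separated in Frobenius norm. By (6), every estimator has $\epsilon^{(1)}\ge\sigma\eta^2/(16N)$ with probability at least $1/2$ under one of these models. In both families below, a small constant $b>0$ ensures the norm condition and (A5) for large $K$.

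*Model order.* Fix $N$, let $\sigma=s_N=1$, and let $M=K\to\infty$. Give $\mathbf A$ one nonzero entry, equal to $1/K$, and put $q=\lfloor\sqrt{K/\log K}\rfloor$. There are $J$ subsets of $\{2,\dots,M\}$ of size $q$, with pairwise symmetric differences at least $q/2$ and $\log J\ge0.2\,q\log((M-1)/q)$ [12, Lemma 4.10]. For each subset, let $c_{i0}=b\sqrt{(\log K)/K}$ on it, with all other coefficients zero. The resulting lower bound on $\epsilon^{(1)}$ has order $\sqrt{(\log K)/K}$, whereas the right side of (5) with fixed constants is $O(K^{-1/2})$.

*Noise level.* Let $M=1$, $N\to\infty$, $\sigma=N^{-2}$, $s_N=\lfloor N^{3/2}\rfloor$, and $K=\lceil C\omega^2s_N\log N\rceil$. Give $\mathbf A$ entries $\pm b/\sqrt K$ on a fixed support of size $s_N$. There are $J$ sign patterns at pairwise Hamming distance at least $s_N/4$, with $\log J\ge s_N/8$ [12, Lemma 4.7]. The lower bound has order $\sigma/(N\log N)$, whereas the right side of (5) with fixed constants is $O(\sigma N^{-5/4})$.

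## 6. CONCLUSION

We derived the prediction guarantee of Mei and Moura from the single comparison (7). Its only probabilistic input is the tail of a Gaussian quadratic form, applied on a finite set and extended by sampling. The rest follows from convexity and from comparing each of the two minimizers with the true parameter.
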